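\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}

\title{The simulation cost of an assumption-free specification test in approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We construct a specification test that searches the parameter space once and has a finite-sample size guarantee for every simulator. The amount by which its rejection probability exceeds the nominal level has prior mean at most a chosen $\delta$. This needs no condition on identification, smoothness or the law of the summaries. Suppose there are $p$ parameters and $k\ge2$ summaries, whose mean has smoothness $s$. The test then detects misspecification of size $n^{-1/2}$ with order $(n^{k/2}/\delta)^{p/(p+ks)}$ simulations, provided $\delta$ is not too small, and it does not need to know $s$. We prove that no test can do so with fewer. This cost is polynomially smaller than that of any uniformly valid test. When the summaries are asymptotically normal, the power can be made arbitrarily close to that of the efficient chi-squared test.
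\end{abstract}

\section{Introduction}

Approximate Bayesian computation looks for parameter values at which simulated summaries resemble the observed ones. When none is found, either the model is wrong or the search was inadequate. A specification test has to tell these explanations apart, since inference under a misspecified model can be seriously misleading (Frazier et al., 2020).

One approach is to repeat the analysis on many pseudo-observed data sets (Lemaire et al., 2016; Frazier et al., 2020; Le Mailloux et al., 2025). If these come from the prior predictive distribution, the size is correct for any simulator, but only on average over the prior. Ram\'irez-Hassan and Frazier (2022) avoid the repetition by referring a quadratic form, in the tradition of Hansen (1982) and Gouri\'eroux et al.\ (1993), to a chi-squared distribution. This relies on identification, asymptotic normality and an accurate fit. In their ecological example, a nominal 5\% test rejects the correct model in 14\% to 36\% of replications. Another approach maximizes a simulated p-value over the parameter space (Dufour, 2006; Tomaselli et al., 2025), which requires an exact maximization or a smooth p-value function. Zhao (2026a) shows that uniformly valid simulated critical values need some quantitative knowledge of the model.

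This leaves two questions. Can a test be calibrated without trusting regularity conditions and without repeating the search? How many simulations does such a test need?

We answer both. Our test controls its size at almost all parameter values, in the sense of \eqref{valid} below, for every simulator and sample size. For smooth simulators it has root-$n$ power whether or not the parameter is identified, and we determine its optimal cost up to a constant factor. The cost depends on the number of summaries, and to our knowledge its exponent is new. On well-identified simulators the same algorithm needs only $\delta^{-1}$ times a power of $\log n$ simulations.

Several ingredients are known. Discarding parameter values through a sequence of emulators, and doubting the model if none remains, is history matching (Craig et al., 1997; Wilkinson, 2014). Truncating the prior after a pilot run is also standard (Fearnhead and Prangle, 2012). Our tolerances are the distribution-free limits of Wilks (1941), as used in conformal prediction (Vovk et al., 2005). One step is the usual bound on missing mass (Berend and Kontorovich, 2012). The proof of Theorem~\ref{instance} adapts an argument from certified optimization (Bachoc et al., 2021; see also Zhao, 2026b). The new step is to discard most of the plausible parameter values as well, at a rate that is safe for every simulator.

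\section{Model misspecification and the size of a test}

The parameter space is $\Theta=[0,1]^p$, with uniform prior $\pi$. A data set $z$ of size $n\ge2$ enters through a summary $\eta(z)\in\mathbb R^k$ and a symmetric matrix $\hat V(z)$. The matrix is meant to estimate the variance of $n^{1/2}\eta(z)$, but any choice is allowed. A \emph{simulator} is an arbitrary Markov kernel $\theta\mapsto P_\theta$ from $\Theta$ to such pairs, so the observations within a data set may be discrete or dependent.

A test sees the observed data $y$ and calls the simulator at adaptively chosen parameter values. Each call returns an independent data set. The test then decides whether to reject.

Suppose that $\eta(z)$ concentrates around $b(\theta)$ under $P_\theta$, and that $\eta(y)$ concentrates around $b_0$. As in Frazier et al.\ (2020), the alternatives of interest have $\inf_\theta\|b(\theta)-b_0\|>0$. Define
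\[
D_y(x)=\left[n\{x-\eta(y)\}^\top\hat V(y)^{-1}\{x-\eta(y)\}\right]^{1/2},\qquad
\mathcal J=\inf_{\theta\in\Theta}D_y\{b(\theta)\}^2 .
\]
In a regular model the efficient test compares $\mathcal J$ with the quantile $\chi^2_{k-p}(1-\alpha)$. It is infeasible because $b$ is unknown.

Finitely many calls cannot exclude a match on a tiny unexplored part of $\Theta$, so an assumption-free guarantee must allow exceptions. Write $\pr_\theta$ for probability when $y\sim P_\theta$, including the randomness of the simulations. We call a test \emph{$(\alpha,\delta)$-valid} for a simulator if
\begin{equation}\label{valid}
\int_\Theta\{\pr_\theta(\text{reject})-\alpha\}_+\,d\pi(\theta)\le\delta .
\end{equation}
For every $t>0$, the frequentist size is then at most $\alpha+t$ outside a set of prior probability $\delta/t$. The average size over any set of prior probability $w$ is at most $\alpha+\delta/w$. Prior predictive calibration at level $\alpha$ is $(0,\alpha)$-validity, and a uniformly valid test is $(\alpha,0)$-valid. Thus \eqref{valid} covers both of the usual criteria.

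\section{A test that is valid for every simulator}

Fix $\alpha,\delta\in(0,1)$, a number $\lambda\ge1$ and an integer $S\ge1$. Clip the eigenvalues of $\hat V$ to $[\lambda^{-2},\lambda^2]$, and set
\[
\sigma=n^{-1/2},\quad m=\lceil(\log n)^2+1/\alpha\rceil,\quad
\ell=\lceil S\log_2n\rceil,\quad U=\lambda^{-1}\mathbb Z^p\cap[-\lambda,\lambda]^p .
\]
Let $\bar\eta(\theta)$ denote the average of $m$ fresh summaries simulated at $\theta$.

For $j=0,\dots,\ell$, partition $\Theta$ into cubes of side $2^{-j}$. In each cube, simulate once at each node of a regular grid of $S^p$ points. Interpolate these summaries by a polynomial of degree at most $S-1$ in each coordinate. Call the resulting piecewise polynomial $\hat b_j$. These emulators are defined without reference to $y$. A cube is simulated only when it is first needed, and the result is stored.

Algorithm~\ref{cal} calibrates the test without using the observed data. It involves no search, because the parameter behind a pseudo-observed data set is known. Algorithm~\ref{test} then searches once.

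\begin{algorithm}[ht]
\caption{Calibration}\label{cal}
\begin{enumerate}
\item Draw $\lceil6/\delta\rceil$ values from $\pi$. At each value $\theta$, generate $m$ independent copies of
\[
F(\theta)=\min\left[D_z\{\bar\eta(\theta+\sigma u)\}:u\in U,\ \theta+\sigma u\in\Theta\right],\qquad z\sim P_\theta,
\]
and record the $\lfloor\alpha m\rfloor$th largest. Let $\hat c$ be the largest record plus $1/\lambda$.
\item Draw $R=\lceil3|U|(\ell+1)/\delta\rceil$ further values $\theta_i$ from $\pi$. For $j=0,\dots,\ell$, set
\[
a_j=\max_i\|\hat b_j(\theta_i)-\bar\eta(\theta_i)\|,\qquad \epsilon_j=a_j+\lambda\hat c\,\sigma .
\]
\item Set $K_j=(5\lambda^2k^{1/2}\epsilon_j/\sigma)^k$ and $M_j=\lceil3(1+|j-j_*|)^2|U|K_j/\delta\rceil$, where $j_*\in\{0,\dots,\ell\}$ is chosen to minimize $\sum_j\min(2^{jp},M_j)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Specification test}\label{test}
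Say that $\theta$ \emph{passes screen $j$} if $\|\hat b_j(\theta)-\eta(y)\|\le\epsilon_j$.
\begin{enumerate}
\item From a sequence of independent prior draws, keep the first $M_0$ that pass screen $0$. Keep none if passing has probability zero.
\item For $j=1,\dots,\ell$, keep the first $M_j$ of the remaining draws that pass screen $j$, or all that pass if there are fewer.
\item Compute $\bar\eta(\theta)$ at each draw that remains. Reject the model unless $D_y\{\bar\eta(\theta)\}\le\hat c$ for at least one of them.
\end{enumerate}
\end{algorithm}

The assumptions used below, and all proofs, are in the Appendix. The first result needs no assumption.

\begin{theorem}\label{size}
For every simulator and every $n\ge2$, the test is $(\alpha,\delta)$-valid. This remains true if $\hat b_0,\dots,\hat b_\ell$ are any emulators built independently of the observed data and of the other draws in the two algorithms.
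\end{theorem}

Regularity therefore affects only power and cost. Let $\mathcal P(s,L)$ be the class in Assumption~\ref{smooth}: $b$ lies in a H\"older ball of smoothness $s$ and radius $L$, and $n^{1/2}\{\eta(z)-b(\theta)\}$ has exponential tails. The map $b$ need not be injective, its rank may vary, and $p$ may exceed $k$. Throughout, $C$ denotes a constant that depends only on fixed quantities such as $p,k,s,L,S,\lambda$ and $\alpha$. It never depends on $n$, $\delta$ or the simulator.

\begin{theorem}\label{upper}
Let $1/S\le s\le S$ and $\delta\ge n^{-p/(2s)}$. The following hold with probability tending to one, uniformly over $\mathcal P(s,L)$ and over the observed data.
\begin{enumerate}
\item[(i)] We have $\hat c\le C$, and the test rejects if $\mathcal J^{1/2}>\hat c+C(\log n)^{-1/2}$.
\item[(ii)] The total number of simulator calls is at most
\begin{equation}\label{cost}
C\left\{\left(n^{k/2}/\delta\right)^{p/(p+ks)}+\delta^{-1}(\log n)^{k+4}\right\}.
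\end{equation}
\end{enumerate}
Hence, under Assumption~\ref{obs}, for each $\beta<1$ there is a constant $\rho$ such that, for large $n$, the power is at least $\beta$ whenever $\inf_\theta\|b(\theta)-b_0\|\ge\rho n^{-1/2}$.
\end{theorem}

The exponent comes from balancing two costs. Emulating $b$ everywhere to accuracy $A$ takes order $A^{-p/s}$ calls. Within distance $A$ of the observed summary there are only about $(An^{1/2})^k$ distinguishable summary values. After $(An^{1/2})^k/\delta$ plausible parameters have been tried, the values still unseen account for prior probability of order $\delta$. The two costs are equal at the first term of \eqref{cost}.

The algorithm uses neither $s$ nor $L$. It also finds the degrees of freedom without being told the rank of the model.

\begin{corollary}\label{power}
Fix $\delta$, and let Assumptions~\ref{smooth} and~\ref{clt} hold with $1/S\le s\le S$ and rank $r$. For every $\varepsilon>0$, all sufficiently large $\lambda$ and any sequence of laws for the observed data,
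\[
\limsup_{n\to\infty}\pr\left\{\mathcal J>\chi^2_{k-r}(1-\alpha)+\varepsilon\ \text{and the test does not reject}\right\}\le\varepsilon .
\]
\end{corollary}

With $r=p$, the test loses arbitrarily little local power relative to the infeasible efficient test.

\section{The number of simulations}

\subsection{The worst case}

Call a simulator \emph{Gaussian} if $\eta(z)\sim N\{b(\theta),\tau^2I/n\}$, $\hat V=\tau^2I$ and $\|b\|_{C^s}\le L$. Here $\tau>0$ is fixed and small enough that these simulators lie in $\mathcal P(s,L)$. Fix $\rho>0$ and $0\le\alpha<\beta<1$. Call a test \emph{powerful} if, for every Gaussian simulator, it rejects with probability at least $\beta$ whenever
\[
\eta(y)\sim N(b_0,\tau^2I/n),\qquad\inf_\theta\|b(\theta)-b_0\|\ge\rho n^{-1/2}.
\]
Let $N$ be the supremum of its expected number of calls over these cases.

\begin{theorem}\label{lower}
Let $k\ge2$ and $0\le\delta\le(\beta-\alpha)/10$. For large $n$, the following hold for every powerful test that is $(\alpha,\delta)$-valid for all Gaussian simulators.
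\begin{enumerate}
\item[(i)] $N\ge C^{-1}\min\{(n^{k/2}/\delta)^{p/(p+ks)},\ n^{p/(2s)}\}$.
\item[(ii)] If $k>p$, $s\ge1$ and the calls are chosen without reference to the observed data, then $N\ge C^{-1}n^{p/(2s)}$.
\item[(iii)] If the test is $(\alpha,\delta)$-valid for every simulator, then $N\ge(C\delta)^{-1}$.
\end{enumerate}
\end{theorem}

Stopping our test without rejection when it reaches the budget \eqref{cost} preserves its validity and its asymptotic power. Suppose that $\alpha>0$, that $\rho$ is large enough, and that $n^{-a}\le\delta\le(\beta-\alpha)/10$ for some $a<p/(2s)$. The second term of \eqref{cost} is then negligible, so the optimal number of simulations has exact order
\[
\left(n^{k/2}/\delta\right)^{p/(p+ks)} .
\]

The lower bound applies to tests that know $s$, $L$ and the noise law, and that need to be valid only under that knowledge. Trusting these conditions therefore saves at most a constant factor. Uniform validity, which has $\delta=0$, costs at least the polynomially larger amount $n^{p/(2s)}$. By (ii), so does every method based on a reference table or on a network trained before the data are seen, even if only prior predictive calibration at a small level is required.

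\subsection{A given simulator}

The worst case is attained by poorly identified simulators. The algorithm is cheaper on easier ones.

\begin{theorem}\label{instance}
Let the conditions of Theorem~\ref{upper} and Assumption~\ref{obs} hold. Take any competing test that has level $\alpha$ at every $\theta$ for every simulator in $\mathcal P(s,2L)$. Suppose that, for the simulator and data law at hand, it rejects with probability at least $\beta>\alpha$ and makes $N^\circ$ calls on average. Then, with probability tending to one, our test makes at most
\[
C\{N^\circ\log n+\delta^{-1}(\log n)^{k+4}\}
\]
calls. If $s\ge1$ and $\|b(\theta)-b(\theta')\|\ge\|\theta-\theta'\|/L$ for all $\theta,\theta'$, the bound holds without its first term, whatever $b_0$ is.
\end{theorem}

The competitor may be designed for this particular simulator and alternative. By Theorem~\ref{lower}(iii), the additive term is necessary apart from its logarithmic factor.

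\subsection{Short simulated data sets}

With independent or stationary observations, the coarse emulators can be built from short data sets. The natural cost is then the number of simulated observations.

\begin{theorem}\label{short}
Suppose that a data set of any size $n'\le n$ can be simulated at cost $n'$, and that Assumption~\ref{smooth} holds at each size with the same $b$. Let $k\ge2$, $1/S\le s\le S$ and $n^{-p/(2s)}\le\delta\le(\beta-\alpha)/10$. Build $\hat b_j$ from data sets of size $\min\{n,\lceil2^{2js}(\log n)^2\rceil\}$. Then Theorem~\ref{size}, Theorem~\ref{upper}(i) and Corollary~\ref{power} still hold, and with probability tending to one the cost is at most $(\log n)^C$ times
\begin{equation}\label{obscost}
\left(n^{k/2}/\delta\right)^{(p+2s)/(p+ks)} .
\end{equation}
Every test as in Theorem~\ref{lower} has worst-case expected cost at least $C^{-1}$ times \eqref{obscost}, even if it may choose the size of each simulated data set.
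\end{theorem}

Table~\ref{tab} evaluates the exponents at the dimensions of the examples in Ram\'irez-Hassan and Frazier (2022). All our bounds count simulation only and treat $p$ and $k$ as fixed. The constants in Algorithm~\ref{cal} were chosen for a short proof and are large, and we report no numerical experiments.

\begin{table}[ht]\centering
\caption{Exponent of $n$ in the worst-case cost, for $s=1$}\label{tab}
\begin{tabular}{lccccc}
Dimensions taken from & $p$ & $k$ & Uniform validity & Fixed $\delta$ & Short data sets\\
Normal example & 1 & 2 & $1/2$ & $1/3$ & $0$\\
Regression & 2 & 4 & $1$ & $2/3$ & $1/3$\\
Ecological system & 3 & 9 & $3/2$ & $9/8$ & $7/8$\\
Exchange rates & 5 & 12 & $5/2$ & $30/17$ & $25/17$
\end{tabular}

\smallskip
{\footnotesize\textit{Notes}: Cost is measured in data sets of size $n$. The column for uniform validity is the lower bound of Theorem~\ref{lower}(i). The last column also has $\delta$ fixed.}
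\end{table}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
\item Berend, D. and Kontorovich, A. (2012). The missing mass problem. \emph{Statist. Probab. Lett.} 82, 1102--1110.
\item Craig, P. S., Goldstein, M., Seheult, A. H. and Smith, J. A. (1997). Pressure matching for hydrocarbon reservoirs. In \emph{Case Studies in Bayesian Statistics III}. Springer.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.
\item Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. \emph{J. R. Statist. Soc.} B 74, 419--474.
\item Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Statist. Soc.} B 82, 421--444.
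\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 13--18.
\item Le Mailloux, G., Bastide, P., Marin, J.-M. and Estoup, A. (2025). Goodness of fit for Bayesian generative models with applications in population genetics. arXiv:2501.17107.
\item Lemaire, L., Jay, F., Lee, I.-H., Csill\'ery, K. and Blum, M. G. B. (2016). Goodness-of-fit statistics for approximate Bayesian computation. arXiv:1601.04096.
\item Ram\'irez-Hassan, A. and Frazier, D. T. (2022). Testing model specification in approximate Bayesian computation. arXiv preprint.
\item Tomaselli, L., Ventura, V. and Wasserman, L. (2025). Robust simulation based inference. arXiv:2508.02404.
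\item Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\item Wilkinson, R. D. (2014). Accelerating ABC methods using Gaussian processes. \emph{Proc. AISTATS}.
\item Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.} 12, 91--96.
\item Zhao, R. (2026a). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.
\item Zhao, R. (2026b). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
\end{list}
\normalsize

\appendix
\section{Appendix}

\subsection{Assumptions}

Let $\|b\|_{C^s}$ be the smallest number that bounds all partial derivatives of $b$ of orders $0$ to $\lceil s\rceil-1$, and also bounds the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order.

\begin{assumption}\label{smooth}
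The simulator lies in $\mathcal P(s,L)$. That is, there is $b:\Theta\to\mathbb R^k$ with $\|b\|_{C^s}\le L$ such that, for all $\theta$ and $t>0$,
\[
P_\theta\{n^{1/2}\|\eta(z)-b(\theta)\|>t\}\le2e^{-t/L},\qquad\|E_\theta\,\eta(z)-b(\theta)\|\le L/n .
\]
\end{assumption}

\begin{assumption}\label{obs}
The observed summary satisfies the two displayed inequalities of Assumption~\ref{smooth}, with $b_0$ in place of $b(\theta)$.
\end{assumption}

\begin{assumption}\label{clt}
The map $b$ does not depend on $n$. For some $r<k$ and almost every $\theta$: (i) $b$ is differentiable at $\theta$, with Jacobian of rank at least $r$; (ii) under $P_\theta$, $n^{1/2}\{\eta(z)-b(\theta)\}$ converges in law to $N\{0,V(\theta)\}$, with $V(\theta)$ positive definite; (iii) before clipping, $\hat V(z)\to V(\theta)$ in probability.
\end{assumption}

\subsection{Proofs of the results in Section 3}

\begin{proof}[Proof of Theorem~\ref{size}]
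Let $\mathcal F$ be generated by the emulators, on all of $\Theta$, and by the draws of Algorithm~\ref{cal}. Attach an independent average $\bar\eta(\theta)$ to every member of the infinite sequence of prior draws in Algorithm~\ref{test}, whether or not it is ever computed. Call the resulting pairs \emph{particles}. They are independent, identically distributed, and independent of $\mathcal F$ and $y$.

Call a pair $(\theta,x)$ \emph{good} if $\|\hat b_j(\theta)-x\|\le a_j$ for all $j$. Partition $\mathbb R^k$ into a grid of cubes of diameter $\sigma/\lambda^2$, called \emph{cells}, and let $x_E$ be the centre of the cell $E$. A pair has \emph{type $E$} if it is good and $x\in E$. Given $\mathcal F$, let $\nu(E)$ be the probability that a particle has type $E$, and put
\[
B_j(E)=\{\theta:\|\hat b_j(\theta)-x_E\|\le2\epsilon_j\},\qquad w_j(E)=\pi\{B_j(E)\}.
\]
Since $\lambda\hat c\ge1$, we have $\epsilon_j\ge a_j+\sigma$. Hence every particle of type $E$ lies in $B_j(E)$, and $\nu(E)\le w_j(E)$. A ball of radius $2\epsilon_j$ contains at most $(4\lambda^2k^{1/2}\epsilon_j/\sigma+1)^k\le K_j$ centres, so
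\begin{equation}\label{overlap}
\sum_Ew_j(E)\le K_j .
\end{equation}
Call $E$ \emph{missed} if, for some $j$, none of the first $M_j$ particles lying in $B_j(E)$ has type $E$. This event does not involve $y$.

\emph{Step 1: if a cell $E\subseteq\{x:D_y(x)\le\hat c\}$ is not missed, the test does not reject.}
Every point of such a cell is within $\lambda\hat c\sigma$ of $\eta(y)$. So every particle of type $E$ passes all the screens, and every particle that passes screen $j$ lies in $B_j(E)$. Consider the first particle of type $E$. For each $j$, fewer than $M_j$ earlier particles lie in $B_j(E)$, so fewer than $M_j$ earlier particles pass screen $j$. This particle is therefore kept at every stage, and it prevents rejection.

\emph{Step 2: failures are rare under the prior.}
Let $(\theta',x')$ be a further independent particle. Say that it \emph{fails} if it is not good or if the cell containing $x'$ is missed. Given the emulators, it is exchangeable with the $R$ pairs in step 2 of Algorithm~\ref{cal}. So it is not good with probability at most $(\ell+1)/(R+1)\le\delta/(3|U|)$.

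Given $\mathcal F$, the probability that it is good and that its cell is missed is at most
\[
\sum_j\sum_{E:\nu(E)>0}\nu(E)\left\{1-\frac{\nu(E)}{w_j(E)}\right\}^{M_j}
\le\sum_j\sum_E\frac{w_j(E)}{eM_j}
\le\sum_j\frac{K_j}{eM_j}\le\frac{\delta}{3|U|}.
\]
Here we used $t(1-t)^M\le1/(eM)$, then \eqref{overlap}, and then $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<e$. The probability of failure is thus at most $2\delta/(3|U|)$.

\emph{Step 3: the critical value is rarely too small.}
Let $q(\theta)$ be the smallest $t$ with $\pr\{F(\theta)\le t\}\ge1-\alpha$. Then
\[
\pr\{F(\theta)>q(\theta)\}\le\alpha\le\pr\{F(\theta)\ge q(\theta)\}.
\]
A binomial variable with parameters $m$ and $\alpha$ is at least $\lfloor\alpha m\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980). So the record at $\theta$ is at least $q(\theta)$ with probability at least $1/2$.

Put $G(\theta_0)=\pi\{\theta:q(\theta)\ge q(\theta_0)\}$. For $\theta_0\sim\pi$, this is stochastically at least as large as a uniform variable. Hence
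\[
\int\pr\{\hat c-1/\lambda<q(\theta_0)\}\,d\pi(\theta_0)
\le\int\{1-G/2\}^{\lceil6/\delta\rceil}d\pi
\le\int_0^1(1-t/2)^{\lceil6/\delta\rceil}dt\le\frac\delta3 .
\]

\emph{Step 4: conclusion.}
Let $y\sim P_{\theta_0}$. For the proof only, generate independent averages $x_u=\bar\eta(\theta_0+\sigma u)$ for those $u\in U$ with $\theta_0+\sigma u\in\Theta$. Then $F_0=\min_uD_y(x_u)$ has the law of $F(\theta_0)$.

Suppose that $F_0\le q(\theta_0)\le\hat c-1/\lambda$ and that none of the pairs $(\theta_0+\sigma u,x_u)$ fails. The function $D_y$ varies by at most $1/\lambda$ on a cell. So the cell of the minimizing $x_u$ satisfies the condition of Step 1, and the test does not reject. Therefore
\[
\{\pr_{\theta_0}(\text{reject})-\alpha\}_+\le\pr\{\hat c-1/\lambda<q(\theta_0)\}
+\sum_{u:\theta_0+\sigma u\in\Theta}\pr\{(\theta_0+\sigma u,x_u)\text{ fails}\}.
\]
Integrate over $\theta_0$. For each $u$, the law of $\theta_0+\sigma u$, restricted to $\Theta$, is bounded above by $\pi$. Steps 2 and 3 then bound the integral by $\delta/3+2\delta/3$. The only property of the emulators that we used is their independence of $y$ and of the other draws.
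\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
There are $n^{O(1)}$ interpolation nodes, counting those never used. By Assumption~\ref{smooth} and a union bound, with probability tending to one all their summaries are within $C\sigma\log n$ of $b$. Interpolation is bounded in the supremum norm, uniformly over cubes, and it reproduces the Taylor polynomial of $b$ of degree $\lceil s\rceil-1$. Hence
\begin{equation}\label{emul}
\sup_\theta\|\hat b_j(\theta)-b(\theta)\|\le C(2^{-js}+\sigma\log n)\qquad(0\le j\le\ell).
\end{equation}
Since $m\ge(\log n)^2$, Bernstein's inequality shows that, with probability tending to one, any $n^{O(1)}$ fresh averages all satisfy
\begin{equation}\label{avg}
\|\bar\eta(\theta)-b(\theta)\|\le C\sigma(\log n)^{-1/2}.
\end{equation}
This covers the averages in Algorithm~\ref{cal}, because $1/\delta=n^{O(1)}$.

Taking $u=0$ gives $F(\theta)\le\lambda n^{1/2}\|\eta(z)-\bar\eta(\theta)\|$, whose mean is at most $4\lambda L$. So $F(\theta)$ exceeds $8\lambda L/\alpha$ with probability at most $\alpha/2$. By Hoeffding's inequality, a given record exceeds this value with probability at most $e^{-m/C}$ for large $n$. A union bound gives $\hat c\le C$ with probability tending to one. Together with \eqref{emul} and \eqref{avg}, this yields
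\begin{equation}\label{K}
\epsilon_j\le C(2^{-js}+\sigma\log n),\qquad K_j\le C\{n^{k/2}2^{-jks}+(\log n)^k\}.
\end{equation}

As $2^{-\ell s}\le\sigma$, we have $M_\ell\le C\delta^{-1}(\log n)^{k+2}$. So \eqref{avg} also covers the averages in the last step of Algorithm~\ref{test}. Each of them satisfies $D_y\{\bar\eta(\theta)\}\ge\mathcal J^{1/2}-C(\log n)^{-1/2}$, which proves (i). The statement on power follows from
\[
\mathcal J^{1/2}\ge\lambda^{-1}\{\rho-n^{1/2}\|\eta(y)-b_0\|\}.
\]

For (ii), Algorithm~\ref{cal} makes at most $C\delta^{-1}(\log n)^4$ calls, and the last step of Algorithm~\ref{test} makes at most $mM_\ell\le C\delta^{-1}(\log n)^{k+4}$. Screen $0$ needs one cube, and screen $j\ge1$ needs at most $\min(2^{jp},M_{j-1})$. The screens therefore cost at most $C\sum_j\min(2^{jp},M_j)$ calls.

Let $j_0$ be the least integer with $2^{j_0(p+ks)}\ge n^{k/2}/\delta$. The conditions on $s$ and $\delta$ give $j_0\le\ell$. Comparing $j_*$ with $j_0$ and using \eqref{K},
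\begin{align*}
\sum_j\min(2^{jp},M_j)&\le\sum_{j\le j_0}2^{jp}+\frac C\delta\sum_{j_0<j\le\ell}(1+j-j_0)^2\{n^{k/2}2^{-jks}+(\log n)^k\}\\
&\le C2^{j_0p}+C\delta^{-1}(\log n)^{k+3}.
\end{align*}
Finally, $2^{j_0p}\le2^p(n^{k/2}/\delta)^{p/(p+ks)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{power}]
Let $t=\{\chi^2_{k-r}(1-\alpha)+\varepsilon/2\}^{1/2}$. Fix an interior $\theta$ satisfying Assumption~\ref{clt}, with Jacobian $B$. Take $\lambda$ so large that the eigenvalues of $V(\theta)$ lie in $(\lambda^{-2},\lambda^2)$. By \eqref{avg}, $n^{1/2}\{\bar\eta(\theta+\sigma u)-b(\theta)\}\to Bu$ in probability. Hence $F(\theta)$ converges in law to
\[
\min_{u\in U}\|Z-V(\theta)^{-1/2}Bu\|,\qquad Z\sim N(0,I_k).
\]
As $\lambda\to\infty$, this tends almost surely to the distance from $Z$ to a subspace of dimension at least $r$. So, for $\lambda$ above a threshold depending on $\theta$, we have $\limsup_n\pr\{F(\theta)\ge t\}<\alpha$. By Hoeffding's inequality, the record at $\theta$ is then below $t$ with probability tending to one.

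The number of records is fixed. Applying the reverse Fatou lemma in $n$ and then in $\lambda$ gives
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\pr(\hat c>t+1/\lambda)=0 .
\]
The result follows from Theorem~\ref{upper}(i).
\end{proof}

\subsection{Proofs of the results in Section 4}

We use the following coupling fact. Suppose that two simulators agree outside a set $A\subseteq\Theta$, and run a test on each with the same observed data. The two runs can be made identical until the first call in $A$. The probability of such a call is therefore the same for both, and it bounds the difference between their rejection probabilities.

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) Choose smooth functions $\phi_1,\dots,\phi_{k+1}$ with values in $[0,1]$ and compact supports in $(0,1)^p$. Require that $\phi_i=1$ on the support of $\phi_{i+1}$, and that $\phi_{k+1}=1$ on a set of volume $1/2$, which we call the plateau. For a small constant $c_0$, put
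\[
H=\left\lfloor c_0\min\{(n^{k/2}/\delta)^{1/(p+ks)},\,n^{1/(2s)}\}\right\rfloor,\qquad
T=\max\left\{1,\left\lceil\frac{4\delta H^p}{\beta-\alpha}\right\rceil\right\}.
\]
For large $n$ we have $T\le H^p/2$. Divide $\Theta$ into $H^p$ equal cubes, and let $\phi_{i,Q}$ be $\phi_i$ rescaled to the cube $Q$.

Choose $T$ distinct vectors $v\in\{0,\dots,\lceil T^{1/k}\rceil-1\}^k$, and define the targets $x_v=2\rho\sigma(v+\mathbf 1/2)$, where $\mathbf 1$ is the vector of ones. Assign the vectors to distinct cubes $Q(v)$ uniformly at random. With $e_i$ the coordinate vectors, set
\[
g_v=2\rho\sigma\Big\{\sum_{i=1}^kv_i\,\phi_{i,Q(v)}\,e_i+\tfrac12\phi_{k+1,Q(v)}\mathbf 1\Big\},\qquad b=\sum_vg_v,\qquad b^{-v}=b-g_v .
\]
The $g_v$ are supported inside distinct cubes, so $b$ and $b^{-v}$ have $C^s$ norm at most $C\sigma T^{1/k}H^s$. As $T\le C(1+\delta H^p)$, this is at most $L$ when $c_0$ is small. On the plateau of $Q(v)$ we have $b=x_v$.

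The image of $b^{-v}$ is at distance at least $\rho\sigma$ from $x_v$. To see this, note that at any point at most one of the functions $\phi_{i,Q}$ lies strictly between $0$ and $1$. As $k\ge2$, the vector $b^{-v}(\theta)/(2\rho\sigma)$ therefore either has an integer coordinate, or equals $v'+t\mathbf 1$ with $v'\ne v$ and $0<t\le1/2$. In both cases it differs from $v+\mathbf 1/2$ by at least $1/2$ in some coordinate.

Let $\eta(y)\sim N(x_v,\tau^2I/n)$. With the simulator $b^{-v}$, the test rejects with probability at least $\beta$. Given the other assignments, $Q(v)$ is uniform over $H^p-T+1$ cubes and is independent of this run. So the run makes on average at most $2N/H^p$ calls in $Q(v)$. By coupling, with the simulator $b$ the test rejects with average probability at least $\beta-\Delta$, where $\Delta=2N/H^p$.

Under $b$, these data have the law $P_\theta$ for every $\theta$ on the plateau of $Q(v)$, a set of prior probability $1/(2H^p)$. Summing over $v$ and averaging \eqref{valid} over the assignment gives
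\begin{equation}\label{gap}
\delta\ge\frac{T}{2H^p}(\beta-\alpha-\Delta).
\end{equation}
By the choice of $T$, this forces $\Delta\ge(\beta-\alpha)/2$. Hence $N\ge(\beta-\alpha)H^p/4$.

(ii) Take $H=\lfloor c_0n^{1/(2s)}\rfloor$ and independent fair bits $\omega_Q$. Set
\[
b_\omega(\theta)=\Big(\gamma\theta,\ \rho\sigma\sum_Q\omega_Q\phi_{k+1,Q}(\theta),\ 0,\dots,0\Big).
\]
Choosing $\gamma>0$ and then $c_0$ small gives $\|b_\omega\|_{C^s}\le L$.

Let $\theta_0$ be on the plateau of $Q$, and let $b_0=(\gamma\theta_0,\rho\sigma,0,\dots,0)$. If $\omega_Q=1$, then $b_0=b_\omega(\theta_0)$. If $\omega_Q=0$, then $\|b_\omega(\theta)-b_0\|\ge\rho\sigma$ for all $\theta$. Inside $Q$ this follows from coordinate $p+1$. Outside $Q$ it follows from $\gamma\|\theta-\theta_0\|\ge\gamma/(CH)\ge\rho\sigma$, which holds for small $c_0$ because $s\ge1$.

Let $h_Q$ be the probability of a call in $Q$, averaged over $\omega$. It is the same whatever the value of $\omega_Q$. It does not depend on the observed data, so $\sum_Qh_Q\le N$. By coupling, the average rejection probability at $\theta_0$ given $\omega_Q=1$ is at least $\beta-h_Q$. Averaging \eqref{valid} over $\omega$ gives $\delta\ge(\beta-\alpha-N/H^p)/4$. Hence $N\ge3(\beta-\alpha)H^p/5$.

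(iii) Take any case in which the power is at least $\beta$, and split $\Theta$ into $d$ sets of equal prior probability. One of them receives a call with probability at most $N/d$. On that set, replace $P_\theta$ by the law of the observed data. Coupling and \eqref{valid} give $\delta\ge(\beta-\alpha-N/d)/d$. Take $d=\lfloor(\beta-\alpha)/(2\delta)\rfloor$, or let $d\to\infty$ if $\delta=0$, to obtain $N\ge(\beta-\alpha)d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{instance}]
Work on the events in the proof of Theorem~\ref{upper}, together with $\|\eta(y)-b_0\|\le\sigma\log n$. Only the cost of the screens needs a new bound. If $2^{-js}<\sigma\log n$, then by \eqref{K} screen $j+1$ needs at most $M_j\le C\delta^{-1}(\log n)^{k+2}$ cubes.

Suppose now that $2^{-js}\ge\sigma\log n$. By \eqref{emul} and \eqref{K}, a point that passes screen $j$ has $\|b(\theta)-b_0\|\le C_12^{-js}$ for a constant $C_1$. Let $\mathcal Q_j$ be the set of cubes $Q$ of side $2^{-j}$ that contain a point $\theta_Q$ satisfying this inequality. Screen $j+1$ needs at most $2^p|\mathcal Q_j|$ cubes. Under the final hypothesis of the theorem, the points $\theta_Q$ are within $2LC_12^{-j}$ of one another. Then $|\mathcal Q_j|\le C$, which proves the last statement.

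In general it suffices to show that $|\mathcal Q_j|\le C(N^\circ+1)$. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. For a constant $\Lambda$, put
\[
g_Q(\theta)=\{b_0-b(\theta_Q)\}\,\psi\{2^j(\theta-\theta_Q)/\Lambda\}.
\]
If $2^j<\Lambda$, then $|\mathcal Q_j|\le\Lambda^p$. Otherwise $\|g_Q\|_{C^s}\le CC_1\Lambda^{-s}$, which is at most $L$ when $\Lambda$ is large.

Modify the simulator by adding $g_Q(\theta)$ to its summary, and by using the law of the observed data at the single point $\theta_Q$. The new simulator lies in $\mathcal P(s,2L)$ and is correctly specified, so the competitor rejects it with probability at most $\alpha$. By coupling, under the original simulator the competitor makes a call within $\Lambda2^{-j}$ of $\theta_Q$ with probability at least $\beta-\alpha$. Each point lies in at most $(2\Lambda+2)^p$ of these balls. Hence $(\beta-\alpha)|\mathcal Q_j|\le(2\Lambda+2)^pN^\circ$.
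\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
Theorem~\ref{size} allows arbitrary emulators. With the stated sizes, \eqref{emul} still holds, and so do \eqref{K}, Theorem~\ref{upper}(i) and Corollary~\ref{power}. Algorithm~\ref{cal} and the last step of Algorithm~\ref{test} cost at most $(\log n)^Cn/\delta$. Screen $j$ costs at most
\[
(\log n)^C\min(n,2^{2js})\,\min\{2^{jp},\,(n^{k/2}2^{-jks}+1)/\delta\}.
\]
Use the first term of the last minimum for $j\le j_0$, and the second for $j>j_0$. As $k\ge2$, each screen costs at most $(\log n)^C\{2^{j_0(p+2s)}+n/\delta\}$. The condition $\delta\ge n^{-p/(2s)}$ makes $n/\delta$ at most \eqref{obscost}. Summing over $j$ gives the upper bound.

For the lower bound, use the construction in the proof of Theorem~\ref{lower}(i), in which $\sup_\theta\|g_v(\theta)\|\le CH^{-s}$. Let $N'$ be the worst-case expected number of simulated observations. Under $b^{-v}$, at most $2N'/H^p$ of them fall in $Q(v)$ on average. By the chain rule, the Kullback--Leibler divergence from the run under $b^{-v}$ to the run under $b$ is on average at most $CN'H^{-p-2s}$. By the inequalities of Pinsker and Jensen, \eqref{gap} then holds with $\Delta=(CN'H^{-p-2s})^{1/2}$. Hence $N'\ge C^{-1}H^{p+2s}$, which has the order of \eqref{obscost}.
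\end{proof}

\end{document}
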